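# Minimizing Entropy for Crowdsourcing: A Counterexample and a Short Proof of Constant Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—Song and Jin model worker selection in crowdsourcing as a combinatorial bandit whose reward is the negative empirical entropy of the answers. Their main theorem states that the ME-UCB algorithm has $O(1)$ regret against a $1-1/e$ fraction of the optimum. That theorem is false as stated, so it cannot be proved at full strength. We show by a counting argument that ME-UCB has linear regret for every exploration schedule. We then give a short, self-contained proof of a corrected theorem, which keeps the model and the regret but scores sets of workers instead of individuals. When $N$ of $W$ workers are selected and there are $p$ possible answers, the corrected algorithm has expected regret $O(p^4\log^2(pN)\,W/N)$, uniformly over horizons, answer distributions and availability patterns. For large $N$, this implies the exact inequality claimed for ME-UCB. For fixed $p$, the algorithm runs in polynomial time.**

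## I. Introduction

A crowdsourcing platform rarely knows the correct answers to its tasks, but it can always see how far its workers agree. Song and Jin [1] therefore propose to recruit, round by round, a set of workers whose answers have low empirical entropy. Their minimum-entropy upper confidence bound (ME-UCB) algorithm gives each worker a score and recruits the highest scorers. Their main result [1, Theorem 2] bounds its regret by a constant independent of the horizon.

This result does not hold. Agreement is a property of a group, so the value of a worker depends on who else is available. A ranking of individuals cannot express this dependence.

Constant regret is nevertheless attainable, for a simple reason. Whenever the platform has a choice to make, the optimal reward is at least $1/(6N^2)$. The factor $1-1/e$ thus leaves a fixed amount of slack in each such round. After boundedly many observations of a worker, the error in estimating that worker fits inside the slack.

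Our contributions are as follows.

- We disprove [1, Theorem 2] for every exploration schedule and every $N\ge3$ (Theorem 1). We also give counterexamples in which all workers are always available (Proposition 1).
- We prove a constant regret bound for a corrected selection rule (Theorem 2), and recover the claimed inequality for that rule when $N$ is large (Corollary 1). Beyond calculus, the proof uses only the inequalities of Hoeffding and Pinsker.
- We show that the corrected rule takes polynomial time for fixed $p$, and that the factor $W/N$ in its bound is necessary (Propositions 2 and 3).

Section II reviews earlier work, and Section III states the model and the original claim. Section IV gives the counterexample, the corrected algorithm and its analysis. Section V concludes.

## II. Related Work

The closest work is [1], from which we take the model, the regret, and the use of a bonus inversely proportional to the number of observations. Its argument combines a greedy analysis for submodular functions, concentration of empirical entropy, and Gaussian tail integrals. We know of no other proof of its main theorem and of no earlier correction.

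Our algorithm follows the optimism principle of UCB [2]. Approximation oracles and approximation regret for combinatorial bandits appear in [3]. The SDCB algorithm of [4] estimates the whole distribution of each arm, as ours does. It assumes a reward that is monotone in the outcomes, which negative entropy is not, and its bounds grow with the horizon.

It is known that slack in the benchmark can remove the dependence on the horizon. For a fixed pool, Exp3 with a constant exploration rate [5, Theorem 3.1] already gives constant approximation regret, although the constant scales with the number $\binom WN$ of sets. Lenient regret [6] and satisficing regret [7] exploit related kinds of slack. What we add are two elementary facts about the entropy reward, Lemmas 1 and 3, which reduce the constant to order $W/N$ up to logarithms for fixed $p$.

On the negative side, greedy bandit algorithms are known to fail through lack of exploration [8]. Our Theorem 1 applies even when all distributions are known. Rankings are the usual benchmark when a single arm is chosen from a varying set [9], and the theorem shows that they are inadequate for the entropy reward. Finally, our implementation uses Onn's algorithm for convex matroid optimization [10], which plays no role in the regret analysis.

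## III. Preliminaries

### A. System Overview

There are $W$ workers, forming a set $\mathcal W$, and $p\ge2$ possible answers. In round $t$, a set $\mathcal W_t\subseteq\mathcal W$ of at least $N\ge2$ workers is available. The sequence $(\mathcal W_t)$ is arbitrary and fixed in advance. The platform sees $\mathcal W_t$, selects $\mathcal S_t\subseteq\mathcal W_t$ with $|\mathcal S_t|=N$, and observes the answers of the selected workers.

Worker $w$ answers according to an unknown distribution $\Pi_w$, independently of other workers and rounds. We write $T_w$ for the number of times $w$ was selected before the current round. Logarithms are natural, and $h$ is the binary entropy function.

### B. Problem Description

The reward $\widehat G$ of a round is $\log p$ minus the entropy of the empirical distribution of the answers. Equivalently, it is the relative entropy of that distribution from the uniform one. Let $\bar G(\mathcal S)$ be its expectation when $\mathcal S$ is selected. With $\phi(x)=x\log x-x+1$ and $\phi(0)=1$, we have

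$$
\bar G(\mathcal S)=\frac1p\sum_{k=1}^p\mathbb E\,\phi(X_k),\qquad X_k=\frac pN\sum_{w\in\mathcal S}\mathbb I\{w\text{ answers }k\}. \tag{1}
$$

We will use the relations

$$
0\le\phi(z)\le(z-1)^2,\qquad \phi(y)-\phi(x)=(y-x)\log x+x\,\phi(y/x), \tag{2}
$$

valid for $x>0$ and $y,z\ge0$. The upper bound follows from $\log z\le z-1$, and the identity follows by expansion.

### C. Problem Formulation

Let $\mathrm{OPT}_t$ be the maximum of $\bar G$ over the $N$-subsets of $\mathcal W_t$. As in [1], the regret is

$$
R(T)=\sum_{t=1}^T\big[(1-1/e)\,\mathrm{OPT}_t-\bar G(\mathcal S_t)\big].
$$

For $N\ge3$, ME-UCB selects the $N$ available workers with the largest indices

$$
\bar\mu_w+\frac{\beta(t)}{\sigma^2T_w},\qquad\text{where }\sigma^2=\frac{N-1}{32\log^2(N-1)}.
$$

Here $\bar\mu_w$ averages, over the rounds in which $w$ was selected, the reward minus the reward recomputed without the answer of $w$. An untried worker has index $\infty$. The schedule $\beta$ is only required to satisfy $\beta(t)\le t$.

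**Claim 1** ([1, Theorem 2]). *For every $0<\varepsilon<1$, ME-UCB satisfies*

$$
R(T)\le WN\left[\frac1{2\varepsilon}+2\sqrt2\cdot\frac{\varepsilon-\Delta}{\sigma}\right]. \tag{3}
$$

The quantity $\Delta$, written $\Delta^{\max}_{i,k}$ in [1], is a difference of two values of $\bar G$. We use only that $|\Delta|\le\log p$. Since the argument in [1] takes expectations, we read (3) as a bound on $\mathbb E R(T)$.

## IV. Algorithm Design and Analysis

### A. Ranking Algorithms

**Definition 1.** *A ranking rule chooses in round $t$ a linear order on $\mathcal W$, using the earlier rounds and private randomness. It then selects the first $N$ members of $\mathcal W_t$ in this order.*

The index of a worker does not depend on who else is currently available. Hence ME-UCB, with ties broken by label or at random, is a ranking rule for every $\beta$.

**Theorem 1.** *Let $N\ge2$, $p=2$ and $W=2N$. Suppose that $N$ workers always answer 1 and the others always answer 2. For every ranking rule, there is a sequence $(\mathcal W_t)$ on which*

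$$
\liminf_{T\to\infty}\frac{\mathbb E R(T)}T\ge\frac1{16}.
$$

*In particular, Claim 1 is false for every $N\ge3$ and every schedule $\beta$.*

*Proof.* Call a worker's answer its type. Let $n=\lfloor N/2\rfloor$, and fix a *core* consisting of $n$ workers of each type. In each round, toss a fair coin $k\in\{1,2\}$ and make available the core together with all workers of type $k$. Then $\mathrm{OPT}_t=\log2$.

Only $N-n$ available workers lie outside the core. So the $n$ highest-ranked core workers are selected, whatever the coin shows. Suppose that $x$ of them have type 1.

If $k=2$, the number of selected workers of type 1 lies in $[x,n]$. If $k=1$, the number of selected workers of type 2 lies in $[n-x,n]$. The function $h$ is increasing and concave on $[0,1/2]$, with $h(0)=0$. Given the past and the order, the expected entropy is therefore at least

$$
\frac12h\Big(\frac xN\Big)+\frac12h\Big(\frac{n-x}N\Big)\ge\frac12h\Big(\frac nN\Big)\ge\frac12h\Big(\frac13\Big).
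$$

Thus the conditional expected regret of every round is at least $\frac12h(\frac13)-\frac{\log2}e>\frac1{16}$.

By the strong law for bounded martingale differences, $\liminf R(T)/T\ge1/16$ almost surely. By Fubini's theorem and Fatou's lemma, almost every coin sequence gives a fixed sequence $(\mathcal W_t)$ as required. □

Requiring all workers to be available does not rescue Claim 1.

**Proposition 1.** *There are instances with $p=2$ and $\mathcal W_t=\mathcal W$ for all $t$ on which ME-UCB behaves as follows.*

*(a) For even $N\ge4$, any $\beta$, and ties broken by label, $R(T)=(1-1/e)\,T\log2$.*

*(b) For $N\ge3$, $\beta(t)=t$, and any tie-breaking, $R(T)\ge T/30-\log2$. Here every worker gives answer 1 with probability at least $1/2$.*

The proof is in Appendix A.

Two steps of the argument in [1] fail. First, its Lemma 1 treats $\bar G$ as monotone and submodular, and $\bar G$ is neither. If $u,u'$ always answer 1 and $v$ always answers 2, then $\bar G(\{u,v\})<\bar G(\{u\})$. Moreover, adding $u'$ gains nothing at $\{u\}$ but gains $\log2-h(1/3)>0$ at $\{u,v\}$. Second, its Appendix B needs $\int_0^\infty e^{-\beta(t)^2/(2\sigma^2)}\,dt$ to be finite, which does not follow from $\beta(t)\le t$.

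### B. Plug-in Minimum-Entropy UCB Algorithm

By Theorem 1, a correct algorithm cannot be a ranking rule. We keep a bonus of order $1/T_w$ for each worker, but estimate the value of a set as a whole. Define

$$
\lambda=4\cdot10^5p^2,\qquad K=800p^2\lambda,\qquad\theta=(\lambda N)^{-2},\qquad b=\log(p/\theta^2).
$$

These constants are not optimized. They satisfy $K\theta=1/(500N^2)$ and $b\ge8$.

**Algorithm 1: Plug-in ME-UCB (PME-UCB).** In each round $t$:

1. Let $\widetilde\Pi_w$ be the empirical distribution of the past answers of $w$, taken to be uniform if $T_w=0$.
2. Let $\widetilde G$ be the function (1) computed with $\widetilde\Pi$ in place of $\Pi$, and put
$$
U_t(\mathcal S)=\widetilde G(\mathcal S)+\frac KN\sum_{w\in\mathcal S}\frac b{T_w+1}.
$$
3. Among the $N$-subsets of $\mathcal W_t$, select any $\mathcal S_t$ with $U_t(\mathcal S_t)\ge0.9\max_{\mathcal S}U_t(\mathcal S)$.

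**Proposition 2.** *For fixed $p$, step 3 can be performed with a number of arithmetic operations and logarithm evaluations polynomial in $W$.*

The proof is in Appendix B.

### C. Performance Analysis

We first show that the optimum is bounded away from zero whenever there is a choice.

**Lemma 1.** *If $|\mathcal W_t|>N$, then $\mathrm{OPT}_t\ge1/(6N^2)$.*

*Proof.* Draw answers from $N+1$ fixed available workers, and delete one of the workers uniformly at random. Call the remaining answers *balanced* if every option occurs equally often.

Condition on the $N+1$ answers. If deleting an answer $k$ leaves them balanced, then deleting any of the $N-N/p$ answers different from $k$ does not. So the result is unbalanced with probability at least $(N/2)/(N+1)\ge1/3$.

When it is unbalanced, two counts differ by at least one. The empirical distribution is then at $\ell_1$-distance at least $1/N$ from uniform, and Pinsker's inequality gives $\widehat G\ge1/(2N^2)$. Hence the average of $\bar G$ over the $N+1$ subsets is at least $1/(6N^2)$. □

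Next, we show that the reward is stable up to a small relative error. We begin with one coordinate.

**Lemma 2.** *For all $x,y\ge0$, we have $|\phi(y)-\phi(x)|\le\phi(x)/10+800(y-x)^2$.*

*Proof.* Put $r=|y-x|$, and suppose first that $x\ge1/2$. The function $4\phi(x)-\log^2x$ vanishes at 1 and has derivative $(4-2/x)\log x$, so it is nonnegative on $[1/2,\infty)$. By (2),

$$
|\phi(y)-\phi(x)|\le2r\sqrt{\phi(x)}+2r^2\le\phi(x)/10+12r^2.
$$

If $x<1/2$, then $\phi(x)>0.15$. For $z>0$ between $x$ and $y$, we have $|\phi'(z)|=|\log z|\le\log^+(e^{-5}/z)+5+r$. Since $\int_0^a\log(a/z)\,dz=a$, integration gives

$$
|\phi(y)-\phi(x)|\le e^{-5}+5r+r^2\le0.015+800r^2.\qquad\square
$$

**Lemma 3.** *Let $\widetilde\Pi_w$ be any distributions, and put $d_w=\|\widetilde\Pi_w-\Pi_w\|_\infty$. Every set $\mathcal S$ of $N$ workers satisfies*

$$
|\widetilde G(\mathcal S)-\bar G(\mathcal S)|\le\frac{\bar G(\mathcal S)}{10}+\frac KN\sum_{w\in\mathcal S}(d_w^2+\theta).
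$$

*Proof.* Fix $k$. With independent uniform variables $\xi_w$ on $[0,1]$, let

$$
X=\frac pN\sum_{w\in\mathcal S}\mathbb I\{\xi_w\le\Pi_w(k)\},\qquad Y=\frac pN\sum_{w\in\mathcal S}\mathbb I\{\xi_w\le\widetilde\Pi_w(k)\}.
$$

These have the laws of $X_k$ under $\Pi$ and $\widetilde\Pi$. The differences of corresponding indicators are independent, and the one for $w$ has mean in $[-d_w,d_w]$ and variance at most $d_w$. By Cauchy–Schwarz,

$$
\mathbb E(Y-X)^2\le\frac{p^2}N\sum_{w\in\mathcal S}\Big(d_w^2+\frac{d_w}N\Big)\le\frac{p^2\lambda}N\sum_{w\in\mathcal S}(d_w^2+\theta).
$$

The last step uses $d_w/N=\lambda d_w\sqrt\theta\le\frac\lambda2(d_w^2+\theta)$ and $\lambda\ge2$. Now apply Lemma 2 to $X$ and $Y$, take expectations, and average over $k$. □

We can now prove the corrected theorem.

**Theorem 2.** *For all $N,p\ge2$, all answer distributions, all sequences $(\mathcal W_t)$ and all $T$, PME-UCB satisfies*

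$$
\mathbb E R(T)\le3Kb^2\,\frac WN=O\Big(p^4\log^2(pN)\,\frac WN\Big).
$$

*Proof.* Draw in advance an infinite sequence of answers for each worker, to be revealed one per selection. Let $d_{w,s}$ be the value of $\|\widetilde\Pi_w-\Pi_w\|_\infty$ after $s$ answers, and define

$$
I_{w,s}=\mathbb I\Big\{d_{w,s}^2>\frac b{s+1}+\theta\Big\},\qquad c_{w,s}=\Big(\frac{2b}{s+1}-\theta\Big)_++I_{w,s}.
$$

We have $I_{w,0}=0$. Hoeffding's inequality and a union bound over the $p$ answers give

$$
\sum_{s\ge0}\mathbb E I_{w,s}\le\sum_{s\ge1}2p\,e^{-b-2s\theta}\le\frac{pe^{-b}}\theta=\theta. \tag{4}
$$

Since $d_{w,s}\le1$, we always have $d_{w,s}^2\le b/(s+1)+\theta+I_{w,s}$.

Fix a round with $|\mathcal W_t|>N$ and a nonrandom optimal set $\mathcal S^*$ for that round. Lemma 3, applied to $\mathcal S^*$ and to $\mathcal S_t$, yields

$$
\begin{aligned}
U_t(\mathcal S^*)&\ge0.9\,\mathrm{OPT}_t-2K\theta-\frac KN\sum_{w\in\mathcal S^*}I_{w,T_w},\\
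U_t(\mathcal S_t)&\le\bar G(\mathcal S_t)+0.1\,\mathrm{OPT}_t+3K\theta+\frac KN\sum_{w\in\mathcal S_t}c_{w,T_w}.
\end{aligned}
$$

By (4), $\mathbb E I_{w,T_w}\le\theta$. The first line and the selection rule therefore give $\mathbb E U_t(\mathcal S_t)\ge0.81\,\mathrm{OPT}_t-3K\theta$. Lemma 1 gives $6K\theta\le0.072\,\mathrm{OPT}_t$. Combining these with the second line, we get

$$
\mathbb E\Big[\bar G(\mathcal S_t)+\frac KN\sum_{w\in\mathcal S_t}c_{w,T_w}\Big]\ge0.71\,\mathrm{OPT}_t-6K\theta\ge(1-1/e)\,\mathrm{OPT}_t.
$$

The outer inequality also holds when $|\mathcal W_t|=N$, because $\mathcal S_t$ is then optimal.

Sum over $t$. Each selection of $w$ increases $T_w$, so each $c_{w,s}$ is counted at most once. Using (4) and the harmonic sum,

$$
\mathbb E R(T)\le\frac KN\sum_{w\in\mathcal W}\sum_{s\ge0}\mathbb E\,c_{w,s}\le\frac{KW}N\Big[2b\Big(1+\log\frac{2b}\theta\Big)+\theta\Big].
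$$

The bracket is at most $3b^2$, since $\log(1/\theta)\le b/2$ and $1+\log(2b)\le b/2$. □

The derivation of (3) in [1] assumes, through its Lemma 2, that $N$ is sufficiently large. For large $N$, Theorem 2 is stronger than (3) by a factor of nearly $N^2$.

**Corollary 1.** *There is $N_0(p)$ such that, for all $N\ge N_0(p)$, the expected regret of PME-UCB satisfies (3) for every instance, every $T$ and every $0<\varepsilon<1$.*

*Proof.* The bracket in (3) is at least $1/2-2\sqrt2\log p/\sigma$, which tends to $1/2$ as $N\to\infty$. The bound of Theorem 2, divided by $WN$, is $3Kb^2/N^2$, which tends to 0. □

Finally, no algorithm can improve the factor $W/N$.

**Proposition 3.** *Let $p=2$, $N\ge3$ and $T=\lfloor W/(10N)\rfloor$. Every algorithm has $\mathbb E R(T)\ge T/30$ on some instance.*

The proof is in Appendix C.

## V. Conclusion

The constant regret bound stated for ME-UCB is false, and no other schedule or ranking of workers can repair it. The bound becomes true when sets are scored by their estimated reward. Its proof needs only a lower bound on the optimum, a relative stability estimate and a harmonic sum. Our numerical constants, and hence $N_0(p)$, are large, and we make no claim about practical performance with these values.

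## Appendix A: Proof of Proposition 1

(a) Let $W=2N$. Odd-numbered workers always answer 1 and even-numbered workers always answer 2, so $\mathrm{OPT}_t=\log2$. Consider the blocks $\{1,\dots,N\}$ and $\{N+1,\dots,2N\}$.

Initially, the pair $(\bar\mu_w,T_w)$ is constant on each block. While this holds, ME-UCB selects a whole block, even if the two blocks tie. The answers of a block are evenly split. Hence the reward is 0 and all its members receive the same increment, so the property persists. Every round therefore has reward 0.

(b) Let $N$ *experts* always answer 1, and let all other workers answer by a fair coin. Then $\mathrm{OPT}_t=\log2$. By (1) and (2), a group of $m\ge1$ coin-tossers has expected reward at most $1/m$. Relative entropy is convex, so a set $\mathcal S$ of $N$ workers with a fraction $f$ of experts satisfies

$$
\bar G(\mathcal S)\le f\log2+1/N. \tag{5}
$$

Take $W\ge N(11+2\sigma^2)$. Suppose that $w$ is selected in round $t$ with $T_w\ge1$. The counts sum to less than $tN$, so some unselected worker $v$ has

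$$
T_v\le\frac{tN}{W-N}\le\frac t{10+2\sigma^2}.
$$

The index of $v$ is at most that of $w$, so it is finite and $T_v\ge1$. Since $|\bar\mu_w-\bar\mu_v|\le2\log2<2$, comparing the indices gives $t/T_w\ge t/T_v-2\sigma^2\ge10$.

Thus each worker is selected at most $T/10+1$ times in $T$ rounds. The expert fractions of these rounds then sum to at most $T/10+1$. The result follows from (5) and

$$
(1-1/e-1/10)\log2-1/3>1/30. \tag{6}
$$

□

## Appendix B: Proof of Proposition 2

Implied constants in this appendix depend only on $p$. For a set $\mathcal S$, let $m_k$ and $v_k$ be the mean and variance of $X_k$ under $\widetilde\Pi$. Both are sums of one term for each worker in $\mathcal S$. Put

$$
F(\mathcal S)=\frac1p\sum_{k=1}^p\big[\phi(m_k)+v_k/2\big].
$$

We first show that $\widetilde G=(1+O(N^{-1/4}))F$ uniformly. Fix $k$ and drop the subscript. The case $m=0$ is trivial. Otherwise, (2) gives $\mathbb E\phi(X)=\phi(m)+J$, where

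$$
0\le J=m\,\mathbb E\phi(X/m)\le v/m\le p/N.
$$

We must show that $|J-v/2|=O(N^{-1/4})(\phi(m)+v/2)$.

- Suppose that $|m-1|\ge N^{-1/4}$. Since $\phi''\ge1/p$ on $(0,p]$, we have $\phi(m)\ge N^{-1/2}/(2p)$. Both $J$ and $v$ are $O(1/N)$, so the estimate holds.
- Suppose that $|m-1|<N^{-1/4}$. Independence gives $\mathbb E(X-m)^4\le3v^2+vp^2/N^2=O(v/N)$. Hence $\mathbb E|X-m|^3=O(vN^{-1/2})$ by Cauchy–Schwarz. Taylor's theorem near 1, and (2) elsewhere, give $\phi(z)=(z-1)^2/2+O(|z-1|^3)$ for all $z\ge0$. So $J=v/(2m)+O(vN^{-1/2})$, and the estimate holds again.

Consequently, there is $N_1(p)$ such that $|\widetilde G-F|\le F/20$ whenever $N\ge N_1(p)$. For smaller $N$, enumerate the at most $W^{N_1(p)}$ sets. For $N\ge N_1(p)$, it suffices to maximize $F$ plus the bonus, because $19/21>0.9$.

We use the following case of [10, Theorem 1.4], for the uniform matroid. Fix $d$. Given $z_1,\dots,z_n\in\mathbb R^d$ and a convex function $g:\mathbb R^d\to\mathbb R$, an $N$-subset maximizing $g(\sum_{w\in\mathcal S}z_w)$ can be found with $O(n^{2d-1}\log n)$ operations and evaluations of $g$.

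Our objective has this form with $d=p+1$. The first $p$ coordinates are $m_1,\dots,m_p$, and the last collects the variance and bonus terms. To make $g$ convex on all of $\mathbb R^d$, let $m_0$ be $p/N$ times the least positive entry of $\widetilde\Pi$. On $(-\infty,m_0]$, replace $\phi$ by the line through $(0,\phi(0))$ and $(m_0,\phi(m_0))$. This changes the value of no set. □

## Appendix C: Proof of Proposition 3

Use the experts and coin-tossers of Appendix A, all always available, with the $N$ experts placed uniformly at random. By symmetry among untried workers, the $j$th distinct worker tried is an expert with probability $N/W$. If fewer than $j$ workers are tried, extend the list in label order for this purpose.

At most $TN\le W/10$ workers are tried in $T$ rounds, so the expected number of experts tried is at most $N/10$. The expected expert fraction in each round is therefore at most $1/10$. By (5) and (6), the expected regret, averaged over placements, is at least $T/30$. Some placement attains at least this average. □
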